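\documentclass[runningheads]{llncs}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\rmfamily}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Optimal rounds and participation for distributed Newton learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Near a minimizer, distributed Newton methods converge at a rate independent of the condition number. This paper determines the cost of getting there. Suppose that $N$ workers hold self-concordant losses, with no similarity between them, and that their sum has initial gap $\Delta$ and condition number $\kappa$. When $\kappa$ and the dimension $d$ are at least a fixed power of $\Delta$, the optimal number of communication rounds is $\Theta(\min\{\Delta,\sqrt{\Delta\log\kappa}\})$. If also $\Delta\ge N\log\kappa$, the optimal total number of worker activations is $\Theta(\sqrt{N\Delta\log\kappa})$. In that range one algorithm, which reuses stale gradients and Hessians, attains both bounds. The lower bounds hold for all randomized protocols, with unlimited local computation and messages of $2^{\sqrt d}$ bits. They also show that the classical $O(\Delta)$ bound for the damped Newton method is optimal among all algorithms that use derivatives of any order.
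\end{abstract}

\section{Introduction}

Second-order methods are used in distributed learning because they promise few communication rounds on ill-conditioned problems. The method \texttt{DANL} of Chen et al.~\cite{danl} pursues this promise for workers with different data and limited resources. Its server preconditions with a Hessian and replaces missing updates by stale ones. Its condition-number-free guarantee, like those of FedNL~\cite{fednl}, requires a start close to the minimizer.

The standard setting for global guarantees of this kind is self-concordance~\cite{nn,disco}. It covers least squares, logarithmic barriers and, after scaling, regularized logistic regression. Here the damped Newton method reaches the region of fast convergence in $O(\Delta)$ rounds, where $\Delta$ is the initial gap, and it uses every worker in every round. This paper asks: \textit{how many rounds, and how much participation, does global convergence really require?} Three obstacles stand in the way of a tight answer.

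\noindent(1) \textit{Unrestricted messages.} A worker knows its whole loss and may send much more than a Hessian. Oracle lower bounds do not cover such protocols.

\noindent(2) \textit{Changing geometry.} A hard instance must hide its minimizer from a server that sees exact curvature, while remaining self-concordant everywhere.

\noindent(3) \textit{Staleness.} Errors that are small for each stale worker can add up to order $\sqrt N$, far more than a Newton step tolerates.

\noindent\textbf{Contributions.} For ill-conditioned problems in high dimension, Theorems~\ref{thm:upper} and~\ref{thm:lower} give the following costs of reaching a constant gap.
\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
Resource & Optimal cost & Range\\\hline
Rounds & $\Theta(\min\{\Delta,\sqrt{\Delta\log\kappa}\})$ & $N\ge2$\\
Worker activations & $\Theta(\sqrt{N\Delta\log\kappa})$ & $2\le N\le\Delta/\log\kappa$\\\hline
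\end{tabular}
\end{center}
No logarithmic factors are hidden. Thus a guarantee that is entirely free of $\kappa$ cannot improve on the damped Newton method. A logarithmic dependence on $\kappa$ allows a quadratic speedup and no more. In the range of the second row, that speedup needs only $O(\sqrt N)$ active workers per round on average.

\section{Related Work}

\textit{First-order methods.} Arjevani and Shamir~\cite{as} prove round lower bounds of order $\sqrt\kappa$ under a structural assumption on the algorithm. Their assumption-free bound covers one round. For finite sums, sampling the components saves a factor $\sqrt N$ in gradient evaluations, and this is optimal~\cite{lz,ws}. The activation bound above is a second-order counterpart of that result.

\noindent\textit{Second-order methods.} The $O(\Delta)$ bound is due to Nesterov and Nemirovskii~\cite{nn}, and DiSCO~\cite{disco} is a distributed version. Dvurechensky and Nesterov~\cite{dn} obtain $\sqrt\Delta$, up to a logarithmic factor, by path following. The round upper bound with full participation is essentially theirs. Incremental Newton methods reuse stale quadratic models and converge superlinearly near the minimizer~\cite{rk}. Recent global rates for compressed and decentralized Newton methods are stated in terms of Euclidean smoothness constants~\cite{comp,hu}.

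\noindent\textit{Lower bounds.} Tight oracle bounds are known for Lipschitz Hessians~\cite{ass} and for ball oracles~\cite{ball}. Unrestricted protocols have been studied for regression and linear programming~\cite{akz,vww,ghadiri}. I know of no earlier lower bound, in any model, that matches either the $\Delta$ or the $\sqrt\Delta$ rate for self-concordant functions.

\noindent\textit{Borrowed ideas.} The algorithm follows the path used in~\cite{dn}. Refreshing a block only after it has moved is the partial updating of Karmarkar~\cite{karmarkar}, and tolerating an error in every block comes from robust interior-point methods~\cite{lsz}. Their approach is adapted here to a server that cannot observe the errors of inactive workers. The lower bound uses a chain of hidden directions, as in Nemirovski~\cite{nemirovski}, and a standard pointer-chasing argument~\cite{nw}. Its scale variable was suggested by Karmarkar's projective transformation. The main new ingredient is the self-concordant chain of Section~\ref{sec:lower}.

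\section{Model}

\subsection{Distributed learning problem}
Worker $i\in[N]$ holds a convex function $f_i$ with open domain in $\R^d$. The server is given a point $x^0$ in all the domains and must minimize $f=\sum_i f_i$. Let $x^*$ be the minimizer and $f^*=f(x^*)$. A point $x$ is a \emph{solution} if $f(x)-f^*\le1$. Under the assumptions of Section~\ref{sec:upper}, a solution can be refined to accuracy $\epsilon$ by $O(1+\log\log(1/\epsilon))$ damped Newton steps~\cite{nesterov}.

\subsection{Rounds and participation}
In each \emph{round}, the server chooses some workers and sends each of them a point and an arbitrary message. Each chosen worker counts as one \emph{activation}. It replies with the exact value and derivatives of all orders of its function at that point. It may add any string of at most $2^{\sqrt d}$ bits, computed from its whole function and from everything it has received. Workers talk only to the server. Computation is free, and all parties may use private and shared randomness.

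\subsection{Other notations}
The Euclidean norm is $\|\cdot\|$. For $H\succeq0$, put $\|h\|_H=(h^\top Hh)^{1/2}$ and $\|v\|_H^*=\sup\{\ip vh:\|h\|_H\le1\}$. Directional derivatives along a fixed direction are written $D^2F$ and $D^3F$. All implied constants are absolute.

\section{Algorithm}

The algorithm, \emph{Stale Path-following Newton} (\texttt{SPN}), tracks the solution of $\nabla f(x)=sg$ as $s$ decreases from $1$. Here $g$ is the gradient at the starting point. It makes several passes, each with a staleness threshold $\delta\le\eta:=1/100$.

\noindent\textbf{Phase I: Initialization.} All workers report at the current point. From then on, the server remembers the last point $y_i$ at which worker $i$ reported, together with
\[
H_i=\nabla^2f_i(y_i),\qquad m_i(x)=\nabla f_i(y_i)+H_i(x-y_i).
\]

\noindent\textbf{Phase II: Learning with stale workers.} Worker $i$ is activated once the iterates have travelled a length $\delta$ in the norm of $H_i$. Its report exposes the error of its old model. Applying many such corrections at once would throw the iterate off the path. The server therefore stores the correction in a \emph{backlog} $b_i$ and uses $m_i(x)-b_i$ as the worker's gradient. It releases the backlog at a rate proportional to the distance travelled in that worker's norm.

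\begin{algorithm}[ht]
\caption{\texttt{SPN}: Stale Path-following Newton}
\KwIn{$x^0$ and the bounds $\Delta,\kappa$.}
$x\gets x^0$\;
\For{$j=0,\dots,\lceil\frac14\log_2N\rceil$}{
 \tcc{Phase I}
 Activate all workers at $x$. If $f(x)>f(x^0)$, return to $x^0$ and its stored reports\;
 $\delta\gets\eta2^{-j}$, \ $g\gets\nabla f(x)$, \ $s\gets1$, \ and $(y_i,\ell_i,b_i)\gets(x,0,0)$ for all $i$\;
 \tcc{Phase II}
 \While{$s>1/(4\kappa\Delta)$}{
  $H\gets\sum_iH_i$, \quad $\rho\gets\sum_i(m_i(x)-b_i)-sg$\;
  $\sigma\gets\min\{s/2,\ \eta/\|g\|_H^*\}$, \quad $h\gets-H^{-1}(\rho+\sigma g)$\;
  $x\gets x+h$, \quad $s\gets s-\sigma$\;
  \For{every $i$, in one round}{
   $a_i\gets\|h\|_{H_i}$, \quad $\ell_i\gets\ell_i+a_i$\;
   \If{$\ell_i\ge\delta$}{
    Activate worker $i$ at $x$ and set $b_i\gets b_i+\nabla f_i(x)-m_i(x)$\;
    Set $y_i\gets x$ and $\ell_i\gets0$, and update $H_i$ and $m_i$\;
   }
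   Scale $b_i$ down so that $\|b_i\|_{H_i}^*$ decreases by $\min\{6\eta a_i,\|b_i\|_{H_i}^*\}$\;
  }
 }
}
\Return $x$\;
\end{algorithm}

\section{Convergence results}\label{sec:upper}

\begin{definition}[Self-concordance]
A convex $C^3$ function $F$ on an open convex set is self-concordant if it tends to infinity at the boundary and $|D^3F|\le2(D^2F)^{3/2}$ at every point and in every direction.
\end{definition}

\begin{assumption}\label{a:sc}
Each $f_i$ is self-concordant. Its Hessian may be singular.
\end{assumption}

\begin{assumption}\label{a:gap}
We have $f(x^0)-f^*\le\Delta$, where $\Delta\ge1$. For some $\mu>0$, we have $\mu I\preceq\nabla^2f\preceq\kappa\mu I$ on the set $\{x:f(x)\le f(x^0)\}$.
\end{assumption}

The following facts are standard~\cite{nn,nesterov}. Sums of self-concordant functions are self-concordant. Let $F$ be self-concordant, $H=\nabla^2F(y)$ and $t=\|x-y\|_H$. If $t<1$, then $x$ is in the domain and
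\begin{equation}\label{eq:stable}
(1-t)^2H\preceq\nabla^2F(x)\preceq\frac{H}{(1-t)^2},\qquad
\|\nabla F(x)-\nabla F(y)-H(x-y)\|_H^*\le\frac{t^2}{1-t}.
\end{equation}
For every $x$ in the domain,
\begin{equation}\label{eq:growth}
F(x)-F(y)-\ip{\nabla F(y)}{x-y}\ge\omega(t):=t-\log(1+t).
\end{equation}

Three lemmas describe one pass with threshold $\delta$. Put $L=\log(8\kappa\Delta N)$. All proofs are in the Appendix.

\begin{lemma}\label{lem:inv}
Before and after every iteration of Phase II,
\begin{equation}\label{eq:path}
\nabla f(x)=sg+\rho+\sum_ie_i,\qquad\|\rho\|_H^*\le\eta/2,
\end{equation}
where each $e_i$ has dual norm at most $4\delta^2$ with respect to both $H_i$ and $\nabla^2f_i(x)$.
\end{lemma}

The total error in~\eqref{eq:path} may be of order $\delta^2\sqrt N$. The next two lemmas show that it adds only a term independent of $\Delta$ to the cost and to the final gap.

\begin{lemma}\label{lem:cost}
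A pass that starts with gap at most $\Gamma$ has
$k=O(\sqrt{\Gamma L}+L(1+\delta^2\sqrt N))$
iterations and uses at most $N+k\sqrt N/\delta$ activations.
\end{lemma}

\begin{lemma}\label{lem:acc}
At the end of a pass, $f(x)-f^*\le\frac34+32N\delta^4$.
\end{lemma}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{a:sc} and~\ref{a:gap}, \texttt{SPN} returns a solution using
\[
O(\sqrt{\Delta L}+\sqrt N L)\ \text{rounds}\qquad\text{and}\qquad
O(\sqrt{N\Delta L}+NL)\ \text{activations}.
\]
With full participation, $O(\min\{\Delta,\sqrt{\Delta\log(8\kappa\Delta)}\})$ rounds suffice for every $N$.
\end{theorem}

\section{Lower bounds}\label{sec:lower}

The hard instance is a chain of $T$ links, held alternately by two workers. Each link costs one round. For a parameter $r$, each link adds $O(r)$ to the initial gap and $O(1/r)$ to $\log\kappa$. Balancing these two costs gives $T\approx\sqrt{\Delta\log\kappa}$.

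\subsection{One link}
Fix integers $100\le r\le T$ with $rT\le\Delta$, and an integer $M\ge2$. Put
\[
R=\Delta^2,\qquad\xi=\frac1{32R^2r^2}.
\]
To each word $\pi$ of length at most $T$ over $[M]$, assign a public unit vector $c_\pi\in\R^n$, with $|\ip{c_\pi}{c_{\pi'}}|\le\xi$ for $\pi\ne\pi'$. Random sign vectors and Hoeffding's inequality show that $n=O(\xi^{-2}T\log M)$ suffices.

Link $t$ is specified by a table $\phi_t:[M]^{t-1}\to[M]$. For $\pi\in[M]^{t-1}$, let $\pi^+$ be $\pi$ followed by the letter $\phi_t(\pi)$, and put
\[
v_\pi^\pm=(c_\pi,\pm c_{\pi^+})/\sqrt2\in\R^{2n}.
\]
Distinct vectors in this family have inner product at most $\xi$ in absolute value.

Choose smooth $1$-Lipschitz functions $A:\R\to[1,r]$ and $B:\R\to[1/r,1]$ that equal $1$ on $(-\infty,1]$, with $A(s)\ge s-1$ on $[2,r]$ and $B=1/r$ on $[3,\infty)$. Mollified piecewise linear functions will do. Define $\alpha$ and $\beta$ by $\alpha''=A^{-2}$ and $\beta''=B^{-2}$, with value and derivative zero at the origin. Both are self-concordant, because $A$ and $B$ are $1$-Lipschitz. The functions $\bar\alpha(s)=\alpha(s)-s^2/2$ and $\bar\beta(s)=\beta(s)-s^2/2$ vanish for $s\le1$. For $\|u\|<R$, define
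\[
F_t(u)=Q(u)+\sum_{\pi\in[M]^{t-1}}\Big[\bar\alpha(\ip{v_\pi^+}u)+\bar\beta(\ip{v_\pi^-}u)\Big],\qquad
Q(u)=-\frac{R^2}2\log\Big(1-\frac{\|u\|^2}{R^2}\Big).
\]
Thus it is cheap to move along a codeword and its successor together, and expensive to move along the codeword alone.

\begin{lemma}\label{lem:link}
At each $u$, at most $8R^2$ of the vectors $v_\pi^\pm$ satisfy $\ip{v_\pi^\pm}u\ge1/2$. Moreover,
\[
F_t\ge0,\qquad\nabla^2F_t\succeq I/(4r^2),\qquad|D^3F_t|\le30(D^2F_t)^{3/2},
\]
and $\nabla^2F_t(u)\preceq3r^2I$ when $\|u\|\le R/2$.
\end{lemma}

\subsection{The chain}
The tables determine a path. Let $\pi_0$ be the empty word, $z_t=\phi_t(\pi_{t-1})$ and $\pi_t=(z_1,\dots,z_t)$. Write $c_t=c_{\pi_t}$. Let $w\in[1,4]$ solve $\beta'(w)=r$, and put
\[
u_t^*=rv_{\pi_{t-1}}^++wv_{\pi_{t-1}}^-=(pc_{t-1},qc_t),\qquad p=\frac{r+w}{\sqrt2},\quad q=\frac{r-w}{\sqrt2}.
\]
All terms of $F_t$ with $\pi\ne\pi_{t-1}$ vanish near $u_t^*$. Also $\alpha'(r)\in[1,3]$, and $\nabla Q(u_t^*)=(1+\zeta)u_t^*$ with $0\le\zeta\le1/r$. Hence
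\[
\nabla F_t(u_t^*)=\gamma_+v_{\pi_{t-1}}^++\gamma_-v_{\pi_{t-1}}^-=\gamma\,(c_{t-1},-\theta c_t),
\]
where $\gamma_+\in[1,4]$, $\gamma_-\in[r,r+1]$, $\gamma=(\gamma_-+\gamma_+)/\sqrt2$ and $\theta=(\gamma_--\gamma_+)/(\gamma_-+\gamma_+)$. Set
\begin{equation}\label{eq:constants}
\nu=\frac{\theta q}p\in\Big[1-\frac{16}r,1\Big),\qquad
E=\ip{\nabla F_t(u_t^*)}{u_t^*}-F_t(u_t^*)\le\gamma_+r+\gamma_-w\le9r.
\end{equation}
None of these scalars depends on $t$ or on the tables.

The variables of the chain are $x_1,\dots,x_T\in\R^n$ and a scale $\tau>0$. Put
\[
\varepsilon_t=\nu^{t-1}/r,\qquad\lambda_t=1+\varepsilon_t\tau,\qquad x_0=p\varepsilon_1\tau c_0,\qquad\Lambda=6(T+1)r^4/\varepsilon_{T+1}.
\]
Define
\begin{align*}
G_t&=\lambda_tF_t(u_t),\quad\text{where }u_t=(x_{t-1},x_t/\theta)/\lambda_t\quad(1\le t\le T),\\
G_{T+1}&=\frac{\gamma\|x_T\|^2}{2p\lambda_{T+1}},\qquad
\psi(\tau)=\frac1\tau+\frac\tau\Lambda-\log\frac\tau\Lambda-1,\\
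\Phi&=\sum_{t=1}^{T+1}G_t+\psi(\tau)+\Big[E\sum_{t=1}^T\lambda_t+\frac{\gamma p}2\lambda_{T+1}-\gamma p\varepsilon_1\tau\Big].
\end{align*}
The bracket is a public affine function of $\tau$. Split $\Phi=\Phi_{\rm odd}+\Phi_{\rm even}$ by assigning each $G_t$ according to the parity of $t$ and dividing the other terms equally. The starting point is $x_1=\dots=x_T=0$, $\tau=1$.

\begin{lemma}\label{lem:chain}
For every choice of tables, the following hold.
\begin{enumerate}
\item[(i)] $400\Phi_{\rm odd}$ and $400\Phi_{\rm even}$ are self-concordant.
\item[(ii)] $\Phi\ge0$, $\min\Phi\le1$, and $\Phi=O(rT)$ at the starting point.
\item[(iii)] If $\Phi\le2$, then $c_T$ is the unique codeword with the largest inner product with $x_T$.
\item[(iv)] On $\{\Phi\le\Delta\}$, the eigenvalues of $\nabla^2\Phi$ lie between $e^{-O(T/r)}\Delta^{-O(1)}$ and $\Delta^{O(1)}$.
\end{enumerate}
\end{lemma}

So minimizing $\Phi$ reveals the last letter of the path. The next lemma shows that this takes $T$ exchanges.

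\begin{lemma}\label{lem:pointer}
Let all table entries be independent and uniform. One party holds the odd tables and another holds the even tables. In each exchange, both simultaneously publish $b$ bits. After $T-1$ exchanges, any guess of $z_T$ from the transcript is correct with probability at most
\[
1/M+T\sqrt{T(2b+\log_2M)/M}.
\]
\end{lemma}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $N\ge2$, $\Delta\ge C$ and $\kappa,d\ge\Delta^C$. Suppose that a protocol returns a solution with probability at least $1/2$ on every instance satisfying Assumptions~\ref{a:sc} and~\ref{a:gap}. Then in the worst case it uses
\[
\Omega(\min\{\Delta,\sqrt{\Delta\log\kappa}\})\ \text{rounds}\qquad\text{and}\qquad
\Omega(\min\{\Delta,\sqrt{N\Delta\log\kappa}\})\ \text{activations}.
\]
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} give the table in the Introduction. Indeed, if $\Delta\ge N\log\kappa$ and $\kappa\ge\Delta^C$, then $L=\Theta(\log\kappa)$ and the additive terms of Theorem~\ref{thm:upper} are dominated.

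One round can simulate a query for all derivatives of $f$. The round bound is therefore also a query lower bound for centralized randomized algorithms. With $\kappa=e^\Delta$ and $\Delta$ large, it shows that self-concordant minimization needs $\Omega(\Delta)$ queries.

The results have three limitations. The lower bounds need $\kappa$ and $d$ to be polynomially large in $\Delta$. The activation bounds need not match when $\Delta<N\log\kappa$. Finally, \texttt{SPN} uses exact gradients and full Hessians, so it does not address pruning or sampling noise.

\begin{thebibliography}{99}
\bibitem{danl} Chen, S., Yuan, Y., Tao, Y., Wang, T., Cai, Z., Yu, D.: Adaptive pruning-based Newton's method for distributed learning. arXiv:2308.10154
\bibitem{fednl} Safaryan, M., Islamov, R., Qian, X., Richt\'arik, P.: FedNL: Making Newton-type methods applicable to federated learning. ICML (2022)
\bibitem{nn} Nesterov, Y., Nemirovskii, A.: Interior-Point Polynomial Algorithms in Convex Programming. SIAM (1994)
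\bibitem{disco} Zhang, Y., Xiao, L.: DiSCO: Distributed optimization for self-concordant empirical loss. ICML (2015)
\bibitem{as} Arjevani, Y., Shamir, O.: Communication complexity of distributed convex learning and optimization. NeurIPS (2015)
\bibitem{lz} Lan, G., Zhou, Y.: An optimal randomized incremental gradient method. Math. Program. (2018)
\bibitem{ws} Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. NeurIPS (2016)
\bibitem{dn} Dvurechensky, P., Nesterov, Y.: Global performance guarantees of second-order methods for unconstrained convex minimization. CORE Discussion Paper (2018)
\bibitem{rk} Rodomanov, A., Kropotov, D.: A superlinearly-convergent proximal Newton-type method for the optimization of finite sums. ICML (2016)
\bibitem{comp} Regularized Newton method with compressed Hessians and a global $O(k^{-2})$ convergence rate. arXiv:2612.38597
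\bibitem{hu} Hu, W., Xie, P., Yuan, Y.-X., Zhang, L.: Distributed gradient-regularized Newton method: Scheduled consensus and $O(\epsilon^{-1})$ global iteration complexity. arXiv:2605.19396
\bibitem{ass} Arjevani, Y., Shamir, O., Shiff, R.: Oracle complexity of second-order methods for smooth convex optimization. Math. Program. (2019)
\bibitem{ball} Carmon, Y., Jambulapati, A., Jiang, Q., Jin, Y., Lee, Y.T., Sidford, A., Tian, K.: Acceleration with a ball optimization oracle. NeurIPS (2020)
\bibitem{akz} Assadi, S., Karpov, N., Zhang, Q.: Distributed and streaming linear programming in low dimensions. PODS (2019)
\bibitem{vww} Vempala, S., Wang, R., Woodruff, D.: The communication complexity of optimization. SODA (2020)
\bibitem{ghadiri} Ghadiri, M., Lee, Y.T., Padmanabhan, S., Swartworth, W., Woodruff, D., Ye, G.: Improving the bit complexity of communication for distributed convex optimization. STOC (2024)
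\bibitem{karmarkar} Karmarkar, N.: A new polynomial-time algorithm for linear programming. Combinatorica (1984)
\bibitem{lsz} Lee, Y.T., Song, Z., Zhang, Q.: Solving empirical risk minimization in the current matrix multiplication time. COLT (2019)
\bibitem{nemirovski} Nemirovski, A.: On parallel complexity of nonsmooth convex optimization. J. Complexity (1994)
\bibitem{nw} Nisan, N., Wigderson, A.: Rounds in communication complexity revisited. SIAM J. Comput. (1993)
\bibitem{nesterov} Nesterov, Y.: Lectures on Convex Optimization, Chapter 5. Springer (2018)
\end{thebibliography}

\appendix
\section{Appendix}

\subsubsection*{Proof of Lemma~\ref{lem:inv}.}
We show by induction that, between iterations,
\[
\|\rho\|_H^*\le\eta/2,\qquad\|x-y_i\|_{H_i}\le\ell_i<\delta,\qquad\|b_i\|_{H_i}^*\le2\delta(\delta-\ell_i).
\]
This holds after Phase I. Suppose that it holds before an iteration. Then
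\begin{equation}\label{eq:step}
\Big(\sum_ia_i^2\Big)^{1/2}=\|h\|_H\le3\eta/2.
\end{equation}
The new point is within $\delta+a_i\le5\eta/2$ of $y_i$ in the norm of $H_i$. By~\eqref{eq:stable}, it lies in every domain, and $H$ stays positive definite after the updates.

If worker $i$ is not activated, the required bound on $b_i$ decreases by $2\delta a_i\le6\eta a_i$. The scaling step restores it.

If worker $i$ is activated, the old value of $\ell_i$ satisfies $\delta-\ell_i\le a_i$, so the old backlog has norm at most $2\eta a_i$. Also $(\delta+a_i)^2\le\delta^2+3.5\eta a_i$. By both parts of~\eqref{eq:stable}, the backlog before scaling has norm at most
\[
(1-5\eta/2)^{-2}(\delta^2+5.5\eta a_i)\le2\delta^2+6\eta a_i
\]
with respect to the new $H_i$. Scaling reduces this to at most $2\delta^2$, as required.

The update of $x$ and $s$ changes the residual to $\rho+Hh+\sigma g=0$. An activation leaves $m_i(x)-b_i$ unchanged. So the new residual is the sum of the vectors removed from the backlogs. Cauchy--Schwarz gives $\|\sum_iv_i\|_H^*\le(\sum_i(\|v_i\|_{H_i}^*)^2)^{1/2}$ for any vectors $v_i$. By~\eqref{eq:step}, the new residual therefore has norm at most $9\eta^2\le\eta/2$. This completes the induction.

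Finally, put $e_i=\nabla f_i(x)-m_i(x)+b_i$. Then~\eqref{eq:path} holds and $\|e_i\|_{H_i}^*\le\delta^2/(1-\delta)+2\delta^2$. Passing to $\nabla^2f_i(x)$ costs a factor at most $(1-\delta)^{-1}$. Both bounds are below $4\delta^2$.\qed

\subsubsection*{Proof of Lemma~\ref{lem:cost}.}
Let $G=\|g\|_H^*$. By Lemma~\ref{lem:inv}, $\ip gh\le-\sigma G^2+\eta G/2$. If $\sigma<s/2$, then $G=\eta/\sigma$. Otherwise $G\le2\eta/s$. Hence
\begin{equation}\label{eq:descent}
\ip gh\le-\frac{\eta^2}{2\sigma}\quad\text{if }\sigma<s/2,\qquad
\ip gh\le\frac{\eta^2}s\quad\text{if }\sigma=s/2.
\end{equation}
In both cases, $s\ip gh\le2\eta^2-\eta^2s/(2\sigma)$. The Hessian of $f$ is at most $2H$ along the step. So~\eqref{eq:path} and~\eqref{eq:step} give
\[
f(x+h)-f(x)\le s\ip gh+\ip\rho h+4\delta^2\sum_ia_i+\|h\|_H^2
\le-\frac{\eta^2s}{2\sigma}+O(1+\delta^2\sqrt N).
\]
Summing over the first $k$ iterations yields $\sum s/\sigma=O(\Gamma+k(1+\delta^2\sqrt N))$. Since $s$ never falls below $1/(8\kappa\Delta)$, we also have $\sum\sigma/s\le\sum\log(s/(s-\sigma))\le L$. By Cauchy--Schwarz,
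\[
k^2\le\Big(\sum\frac s\sigma\Big)\Big(\sum\frac\sigma s\Big)=O\big(L\Gamma+Lk(1+\delta^2\sqrt N)\big).
\]
This proves termination and the bound on $k$.

Each activation in Phase II removes at least $\delta$ from $\sum_i\ell_i$. Each iteration adds $\sum_ia_i\le\sqrt N$ to this sum. The activation bound follows.\qed

\subsubsection*{Proof of Lemma~\ref{lem:acc}.}
Let $\bar x$ be the starting point of the pass, and let $x$ and $s$ be the final values. Since $f(\bar x)\le f(x^0)$, Assumption~\ref{a:gap} gives
\[
\ip g{\bar x-x^*}\le\kappa\mu\|\bar x-x^*\|^2\le2\kappa\Delta.
\]
By~\eqref{eq:descent}, only steps that halve the path parameter can increase $\ip gx$. Summing a geometric series gives $s\ip g{x-\bar x}\le\eta^2$. Thus $s\ip g{x-x^*}\le\frac12+\eta^2$.

Put $J_i=f_i(x^*)-f_i(x)-\ip{\nabla f_i(x)}{x^*-x}$ and $J=\sum_iJ_i$. By~\eqref{eq:path},
\[
f(x)-f^*=s\ip g{x-x^*}+\Big(\ip\rho{x-x^*}-\frac J2\Big)+\sum_i\Big(\ip{e_i}{x-x^*}-\frac{J_i}2\Big).
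\]
For $0\le a\le1/4$ and $t\ge0$, we have $at-\omega(t)/2\le2a^2$. Apply this together with~\eqref{eq:growth}, first to $f$ with $a=\eta$ and then to each $f_i$ with $a=4\delta^2$. The gap is at most $\frac12+3\eta^2+32N\delta^4$.\qed

\subsubsection*{Proof of Theorem~\ref{thm:upper}.}
Let $\delta_j=\eta2^{-j}$. The last threshold is at most $\eta N^{-1/4}$, so the output is a solution by Lemma~\ref{lem:acc}. By Lemma~\ref{lem:cost} with $\Gamma=\Delta$, the first pass is within the stated bounds.

Pass $j\ge1$ starts with gap $O(1+N\delta_j^4)$. It therefore uses $O(L+L\delta_j^2\sqrt N)$ rounds and $O(N+L\sqrt N/\delta_j+LN\delta_j)$ activations. Summing over $j$ gives $O(L\sqrt N)$ rounds and $O(N\log(2N)+LN^{3/4}+LN)=O(LN)$ activations.

For full participation, let $L_1=\log(8\kappa\Delta)$. If $L_1\le\Delta$, run \texttt{SPN} with $f$ treated as a single worker. This takes $O(\sqrt{\Delta L_1})$ rounds. Otherwise use the damped Newton method, which finds a solution in $O(\Delta)$ steps~\cite{nesterov}.\qed

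\subsubsection*{Proof of Lemma~\ref{lem:link}.}
Suppose that $m$ of the vectors have inner product at least $1/2$ with $u$. Call them active. Pairing their sum with $u$ gives $m^2/4\le R^2(m+m^2\xi)$, so $m\le8R^2$. Their Gram matrix thus has norm at most $1+m\xi\le1+1/(4r^2)$. The terms of all other vectors vanish near $u$.

Fix a direction $h$. For an active $v$, let $k_v\in[r^{-2},r^2]$ be the corresponding value $\alpha''(\ip vu)$ or $\beta''(\ip vu)$. Summing over active vectors, put
\[
U=D^2Q\ge\|h\|^2,\qquad V=\sum_v\ip vh^2,\qquad W=\sum_vk_v\ip vh^2.
\]
Then $V\le(1+1/(4r^2))U$ and $W\ge V/r^2$. Consequently,
\begin{equation}\label{eq:hess}
D^2F_t=U-V+W\ge U-\Big(1-\frac1{2r^2}\Big)V+\frac W2\ge\frac U{4r^2}+\frac W2.
\end{equation}
This proves strong convexity. Since $F_t$ and its gradient vanish at $0$, it also gives $F_t\ge0$.

The logarithmic barrier of a ball is self-concordant, so $|D^3Q|\le(2\sqrt2/R)U^{3/2}$. Self-concordance of $\alpha$ and $\beta$ bounds the other third derivatives by $2W^{3/2}$ in total. By~\eqref{eq:hess} and $R\ge r^3$,
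\[
|D^3F_t|\le(16\sqrt2\,r^3/R+4\sqrt2)(D^2F_t)^{3/2}\le30(D^2F_t)^{3/2}.
\]
If $\|u\|\le R/2$, then $U\le3\|h\|^2$ and $W\le2r^2\|h\|^2$. This gives the upper bound on the Hessian.\qed

\subsubsection*{Proof of Lemma~\ref{lem:chain}.}
\textit{(i) Self-concordance.} Each $G_t$ has the form $\lambda F(y/\lambda)$, where $y$ and $\lambda\ge1$ are affine in the variables. For $t=T+1$, the function $F$ is a convex quadratic. Fix a direction and denote derivatives along it by dots. With $u=y/\lambda$ and $h=\dot y-u\dot\lambda$, differentiation gives
\begin{equation}\label{eq:persp}
D^2G_t=\frac{D^2F(u)[h,h]}\lambda,\qquad
D^3G_t=\frac{D^3F(u)[h,h,h]}{\lambda^2}-3\frac{\dot\lambda}\lambda D^2G_t.
\end{equation}
Since $|\dot\lambda|/\lambda\le|\dot\tau|/\tau$, Lemma~\ref{lem:link} yields
\[
|D^3G_t|\le30(D^2G_t)^{3/2}+3(|\dot\tau|/\tau)D^2G_t.
\]
Also $\psi''\ge\tau^{-2}$ and $|\psi'''|\le3\psi''/\tau$. Let $\Psi$ be either half of $\Phi$. Then $D^2\Psi\ge\frac12(\dot\tau/\tau)^2$, and summing the preceding bounds gives
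\[
|D^3\Psi|\le(30+3\sqrt2)(D^2\Psi)^{3/2}.
\]
Multiplying $\Psi$ by $400$ divides this constant by $20$, which brings it below $2$. At a boundary point of the domain, either $\psi$ or some $G_t$ tends to infinity, and the other terms are bounded below.

\smallskip\noindent\textit{(ii) Values.} Define the nonnegative quantities
\begin{align*}
Z_t&=F_t(u_t)-F_t(u_t^*)-\ip{\nabla F_t(u_t^*)}{u_t-u_t^*}\quad(t\le T),\\
Z_{T+1}&=\frac\gamma{2p}\|x_T/\lambda_{T+1}-pc_T\|^2.
\end{align*}
The formula for $\nabla F_t(u_t^*)$ gives
\begin{align*}
G_t&=\lambda_tZ_t+\gamma\ip{c_{t-1}}{x_{t-1}}-\gamma\ip{c_t}{x_t}-E\lambda_t\quad(t\le T),\\
G_{T+1}&=\lambda_{T+1}Z_{T+1}+\gamma\ip{c_T}{x_T}-\gamma p\lambda_{T+1}/2.
\end{align*}
The inner products telescope to $\gamma\ip{c_0}{x_0}=\gamma p\varepsilon_1\tau$. Therefore
\begin{equation}\label{eq:identity}
\Phi=\sum_{t=1}^{T+1}\lambda_tZ_t+\psi(\tau)\ge0.
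\end{equation}

Take $\tau=\Lambda$ and $x_t=p\varepsilon_{t+1}\Lambda c_t$. Since $p\nu/\theta=q$, we get $u_t=(1-1/\lambda_t)u_t^*$. Lemma~\ref{lem:link} and $\|u_t^*\|^2\le2r^2$ give $\lambda_tZ_t\le3r^4/\lambda_t$. The last term equals $\gamma p/(2\lambda_{T+1})$ and obeys the same bound. As $\lambda_t\ge\varepsilon_{T+1}\Lambda$, the value at this point is at most $1/2+1/\Lambda\le1$. The sublevel sets of $\Phi$ are compact by~\eqref{eq:identity}, so the minimum is attained.

At the starting point, $\lambda_t\le2$ for all $t$, $\|u_1\|\le1$, $G_1\le2$, and all other $G_t$ vanish. By~\eqref{eq:constants},
\begin{equation}\label{eq:scale}
\log\Lambda=O(T/r+\log(rT)).
\end{equation}
The definition of $\Phi$ now bounds its starting value by $18rT+\gamma p+\log\Lambda+3=O(rT)$.

\smallskip\noindent\textit{(iii) Decoding.} We have $\lambda_{T+1}\ge1$ and $\gamma/p\ge1/2$. So $\Phi\le2$ and~\eqref{eq:identity} imply $\|x_T/\lambda_{T+1}-pc_T\|<3$. The vector $x_T/\lambda_{T+1}$ therefore has inner product at least $p-3$ with $c_T$, and at most $\xi p+3$ with any other codeword. Since $p\ge70$, the claim follows.

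\smallskip\noindent\textit{(iv) Conditioning.} On $\{\Phi\le\Delta\}$, identity~\eqref{eq:identity} gives $1/\Delta\le\tau\le4\Lambda\Delta$ and $Z_t\le\Delta$. Strong convexity then gives $\|u_t\|\le5\Delta\le R/2$ for $t\le T$, and $\|x_T/\lambda_{T+1}\|\le5\Delta$. The upper bound $\Delta^{O(1)}$ follows from~\eqref{eq:persp}, Lemma~\ref{lem:link} and $\psi''\le3\Delta^3$.

For the lower bound, take a direction with $D^2\Phi\le1$. The term $\psi$ gives $|\dot\tau|\le4\Lambda\Delta$. By~\eqref{eq:persp}, the term $G_t$ gives
\[
\|(\dot x_{t-1},\dot x_t/\theta)-u_t\varepsilon_t\dot\tau\|\le2r\sqrt{\lambda_t}.
\]
Hence every $\|\dot x_t\|$, and so the length of the whole direction, is at most $\Lambda\Delta^{O(1)}$. The least eigenvalue is thus at least $\Lambda^{-2}\Delta^{-O(1)}$. Now apply~\eqref{eq:scale}.\qed

\subsubsection*{Proof of Lemma~\ref{lem:pointer}.}
Fix all randomness of the protocol. In exchange $k$, let the owner of $\phi_k$ also publish $z_k$. This can only help. Let $\Pi_k$ be the transcript after $k$ exchanges. Each message depends only on the earlier transcript and its sender's tables. So the two inputs are independent given $\Pi_k$.

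Let $\epsilon_k$ be the expected total variation distance between the law of $z_{k+1}$ given $\Pi_k$ and the uniform law. Then $\epsilon_0=0$. For $k\le T-2$, let $Y$ be the message sent in exchange $k+1$ by the owner of $\phi_{k+2}$. For $z\in[M]$, let $\chi(z)\in[0,1]$ be the distance from uniform of $\phi_{k+2}(\pi_k,z)$ given $(\Pi_k,Y)$.

Given $\Pi_k$, the pair $(Y,\phi_{k+2})$ is independent of the other party's message, which includes $z_{k+1}$. Therefore
\[
\epsilon_{k+1}=\E\,\chi(z_{k+1})\le\epsilon_k+\E\frac1M\sum_z\chi(z).
\]
The table entries are initially independent. By superadditivity of relative entropy, the expected sum of their posterior divergences from uniform is at most the entropy of $(\Pi_k,Y)$. This entropy is at most $T(2b+\log_2M)$. By Pinsker's inequality and Cauchy--Schwarz,
\[
\epsilon_{k+1}\le\epsilon_k+\sqrt{T(2b+\log_2M)/M}.
\]
Any guess of $z_T$ succeeds with probability at most $1/M+\epsilon_{T-1}$.\qed

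\subsubsection*{Proof of Theorem~\ref{thm:lower}.}
Let $c>0$ be a small absolute constant, and take $C$ large in terms of $c$. For an integer $1\le K\le\min\{N/2,c^2\Delta\}$, put
\[
j=\lfloor c^2\min\{\log\kappa,\Delta/K\}\rfloor,\qquad
r=\big\lfloor\sqrt{c\Delta/(Kj)}\big\rfloor,\qquad T=jr,\qquad M=2^{\lceil2\sqrt d\rceil}.
\]
Then $j\ge1$, $r\ge100$ and $KrT\le c\Delta$. Moreover,
\begin{equation}\label{eq:total}
KT=\Theta(\min\{\Delta,\sqrt{K\Delta\log\kappa}\}).
\end{equation}

\smallskip\noindent\textit{The instance.} Take $K$ chains on disjoint variables, with independent uniform tables. Give the functions $400\Phi_{\rm odd}$ and $400\Phi_{\rm even}$ of each chain to its own pair of workers. Other workers hold zero. The chains use $K(Tn+1)\le\Delta^{O(1)}\sqrt d\le d$ coordinates. The remaining coordinates start at zero, and half their squared norm is added to the first worker's function.

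By Lemma~\ref{lem:chain}, Assumption~\ref{a:sc} holds and the initial gap is $O(KrT)\le\Delta$. On the initial sublevel set, every chain has $\Phi\le\Delta$. The condition number there is thus at most $e^{O(j)}\Delta^{O(1)}\le\kappa$, so Assumption~\ref{a:gap} holds too. At a solution, every chain has $\Phi\le2$. A solution therefore determines the letter $z_T$ of every chain.

\smallskip\noindent\textit{Exact derivatives.} Near any point, $F_t$ is determined by the list of its active vectors. By Lemma~\ref{lem:link}, these lists take $O(R^2T^2\log M)$ bits for all of a worker's links. The domains are public. So a complete reply, including all derivatives, can be encoded in
\[
b=2^{\sqrt d}+O(R^2T^2\log M)
\]
bits. For our choice of $M$, the bound of Lemma~\ref{lem:pointer} is below $1/10$.

\smallskip\noindent\textit{Counting.} Fix one chain, and condition on all other chains and on all randomness of the protocol. The server's messages and output are then functions of the replies of this chain's two workers. Each round that activates either of them can be simulated by one exchange in Lemma~\ref{lem:pointer}. Hence the probability of returning a solution with fewer than $T$ such rounds is at most $1/10$. With $K=1$, equation~\eqref{eq:total} gives the round bound.

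For activations, take $K=\lfloor\min\{N/2,c^2\Delta\}\rfloor$. Suppose that the protocol always uses at most $KT/10$ activations. Then some pair of workers has at most $T/10$ activations in expectation. By Markov's inequality, that pair has $T$ or more with probability at most $1/10$. The protocol then succeeds with probability at most $1/5$, a contradiction. Finally, $K=\Theta(\min\{N,\Delta\})$, so~\eqref{eq:total} gives $KT=\Omega(\min\{\Delta,\sqrt{N\Delta\log\kappa}\})$.\qed

\end{document}
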